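\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\D}{\,\mathrm{d}}

\title{A Short Proof of $\Phi$-Divergence Contraction Along the\\ Unadjusted Langevin Algorithm and Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra and Wibisono gave exponential rates of convergence in $\Phi$-divergence for the Unadjusted Langevin Algorithm and the Proximal Sampler under a $\Phi$-Sobolev inequality. We give a short, self-contained proof of both rates, with the same constants. It rests on the convexity of one function of a real variable. This convexity handles the backward step of the Proximal Sampler directly, and a Brownian bridge transfers the estimate to the forward step and to the Langevin algorithm. No Fokker--Planck computation, time reversal, or $\Phi$-Sobolev inequality for a Gaussian or a convolution is needed. We assume that $1/\Phi''$ is concave. The original proofs depend on this assumption through a result they quote, although the original statements omit it. We show that without it the rate for the Proximal Sampler is false, even for a Gaussian target.
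\end{abstract}

\section{Introduction}\label{sec:intro}

Markov chain methods sample from a distribution $\nu\propto\exp(-f)$ on $\R^d$ by iterating a random update until the law of the iterate is close to stationarity. A flexible way to measure closeness is the $\Phi$-divergence
\[
\sfD_\Phi(\mu\dvert\nu)\coloneqq\E_\nu[\Phi(g)],\qquad g=\frac{\D\mu}{\D\nu},
\]
which is set to $+\infty$ when the density $g$ does not exist. Here $\Phi\colon[0,\infty)\to\R$ is continuous, strictly convex, twice differentiable on $(0,\infty)$, and $\Phi(1)=0$. Mitra and Wibisono~\cite{MW25} bounded the decay of this divergence along two samplers in terms of the following inequality.

\begin{definition}\label{def:PSI}
An absolutely continuous distribution $\nu$ satisfies the $\Phi$-Sobolev inequality with constant $\alpha>0$ if every distribution $\mu$ with a weakly differentiable density $g$ relative to $\nu$ obeys
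\begin{equation}\label{eq:PSI}
2\alpha\,\sfD_\Phi(\mu\dvert\nu)\le\FI_\Phi(\mu\dvert\nu)\coloneqq\E_\nu\big[\Phi''(g)\|\nabla g\|^2\big].
\end{equation}
\end{definition}

We work with the usual class of functions in the theory of these inequalities~\cite{Cha04,BG10}.

\begin{definition}\label{def:adm}
The function $\Phi$ is \emph{admissible} if $\Phi''>0$ and $1/\Phi''$ is concave on $(0,\infty)$.
\end{definition}

Examples are $x\log x$ (KL divergence and the log-Sobolev inequality), $(x-1)^2$ (chi-squared divergence and the Poincar\'e inequality), and $x^p-1$ for $1<p\le2$. Our purpose is to give a simpler proof of the two main theorems of~\cite{MW25}. We state them next, and explain in Section~\ref{subsec:scope} why admissibility appears in the statements.

\subsection{Unadjusted Langevin algorithm}

The Unadjusted Langevin Algorithm (ULA) with step size $\eta>0$ is the iteration
\begin{equation}\label{eq:ULA}
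X_{k+1}=X_k-\eta\nabla f(X_k)+\sqrt{2\eta}\,Z_k,
\end{equation}
driven by independent standard Gaussian vectors $Z_k$. Its stationary distribution $\nu^\eta$ is in general different from $\nu$. We call $\nu$ \emph{$L$-smooth} if $-LI\preceq\nabla^2f\preceq LI$.

\begin{theorem}[{cf.~\cite[Theorem~1]{MW25}}]\label{thm:ULA}
Let $\Phi$ be admissible, let $\nu$ be $L$-smooth, and let $\eta>0$. If $\nu^\eta$ satisfies the $\Phi$-Sobolev inequality with constant $\alpha$, then the laws $\rho_k$ of the iterates~\eqref{eq:ULA} satisfy, for every $\rho_0$ and $k\ge1$,
\[
\sfD_\Phi(\rho_k\dvert\nu^\eta)\le\left(1+\frac{2\alpha\eta}{(1+\eta L)^2}\right)^{-k}\sfD_\Phi(\rho_0\dvert\nu^\eta).
\]
\end{theorem}

The proof is in Section~\ref{subsec:pfULA}. It does not need the conditions $\eta\le1/L$ and $\alpha\le L$ imposed in~\cite{MW25}.

\subsection{Proximal Sampler}

Write the target as $\nu^X\propto\exp(-f)$. Let $\nu^{XY}$ be the law of $(X,X+\sqrt\eta Z)$, where $X\sim\nu^X$ and $Z\sim\N(0,I)$ are independent, and let $\nu^Y$ be its second marginal. The Proximal Sampler of Lee, Shen and Tian~\cite{LST21} alternates between the two conditional distributions of $\nu^{XY}$:
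\begin{equation}\label{eq:prox}
\begin{aligned}
&\textbf{Forward step:}&&Y_k\mid X_k\sim\N(X_k,\eta I),\\
&\textbf{Backward step:}&&X_{k+1}\mid Y_k\sim\nu^{X\mid Y=Y_k}.
\end{aligned}
\end{equation}

\begin{theorem}[{cf.~\cite[Theorem~2]{MW25}}]\label{thm:prox}
Let $\Phi$ be admissible and let $\eta>0$. If $\nu^X$ satisfies the $\Phi$-Sobolev inequality with constant $\alpha$, then the laws $\rho_k^X$ of the iterates $X_k$ in~\eqref{eq:prox} satisfy, for every $\rho_0^X$ and $k\ge1$,
\[
\sfD_\Phi(\rho_k^X\dvert\nu^X)\le\frac{\sfD_\Phi(\rho_0^X\dvert\nu^X)}{(1+\alpha\eta)^{2k}}.
\]
\end{theorem}

The proof is in Section~\ref{subsec:pfprox}.

\subsection{The assumption on $\Phi$}\label{subsec:scope}

In~\cite{MW25}, both theorems are stated for every twice-differentiable strictly convex $\Phi$. Both proofs use that $\N(0,tI)$ satisfies~\eqref{eq:PSI} with constant $1/t$. This is quoted from Chafa\"i~\cite[Corollary~2.1]{Cha04}, who proves it under his hypothesis (H1) that $(u,v)\mapsto\Phi''(u)v^2$ is convex. For strictly convex $\Phi$, hypothesis (H1) is admissibility. Theorems~\ref{thm:ULA} and~\ref{thm:prox} therefore contain what the original proofs establish. The following example shows that the omitted hypothesis matters.

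\begin{proposition}\label{prop:counter}
The function $\Phi(x)=(x+e)\sqrt{\log(x+e)}-(1+e)\sqrt{\log(1+e)}$ is smooth and strictly convex on $[0,\infty)$, and $\nu^X=\N(0,1)$ satisfies the $\Phi$-Sobolev inequality with optimal constant $\alpha\ge1/8$. For every $\eta>48$ and all sufficiently large $m$, the Proximal Sampler started from $\rho_0^X=\N(m,1)$ has
\[
\sfD_\Phi(\rho_1^X\dvert\nu^X)>\frac{\sfD_\Phi(\rho_0^X\dvert\nu^X)}{(1+\alpha\eta)^2}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:counter}. Thus \cite[Theorem~2]{MW25} is false in its printed generality. The same example violates the general channel estimate behind the ULA bound (Lemma~\ref{lem:forward} below). The ULA bound itself, for non-admissible $\Phi$, we neither prove nor refute.

\subsection{Related work}\label{subsec:related}

The proof in~\cite{MW25} follows the method of Vempala and Wibisono~\cite{VW19} for ULA and of Chen, Chewi, Salim and Wibisono~\cite{CCSW22} for the Proximal Sampler. It has three ingredients:
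\begin{enumerate}
\item a de Bruijn identity for the divergence between two solutions of a Fokker--Planck equation;
\item a $\Phi$-Sobolev inequality at every intermediate time, assembled from results of~\cite{Cha04} on Gaussians, convolutions and pushforwards;
\item for the backward step, the construction of a time-reversed diffusion whose transition kernel is $\nu^{X\mid Y}$.
\end{enumerate}
Recent analyses continue to use this method~\cite{DL26,CW26}. Justifying the first ingredient takes work. Klartag and Ordentlich~\cite{KO24} do so for $x\log x$ and for powers, and obtain the forward estimate for $x\log x$ and $x^p-1$ with $1<p\le2$. They also stress the role of the concavity of $1/\Phi''$. For chi-squared divergence the two steps are adjoint operators on $L^2$, so spectral arguments are available; see Gu, Shi and Tian~\cite{GST26}.

Our proof uses none of the three ingredients. It applies~\eqref{eq:PSI} only to the stationary distribution, and its only stochastic calculus is It\^o's formula for a bounded martingale. The tools are classical. The convexity in Lemma~\ref{lem:mono} is the Bakry--\'Emery interpolation~\cite{BE85}, given for admissible $\Phi$ by Bolley and Gentil~\cite[Theorem~2 and Lemma~4]{BG10}. Our backward step amounts to combining their reverse local inequality with~\eqref{eq:PSI}. The martingale proof of this convexity, which we include, goes back to~\cite{CHL97}; see also~\cite[Remark~2.3]{Har26}. Lemma~\ref{lem:forward} uses the independence of a Brownian bridge from its endpoint, which also underlies the Gaussian channel description of stochastic localization~\cite{EM22}. What we have not seen before is the derivation of the two theorems from these facts, and in particular the comparison~\eqref{eq:compare} that turns the backward estimate into the forward one.

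\paragraph{Organization} Section~\ref{sec:prelim} sets up notation and proves the monotonicity lemma. Sections~\ref{sec:ULA} and~\ref{sec:prox} treat the two samplers, and Section~\ref{sec:discussion} concludes. The counterexample in Appendix~\ref{app:counter} is independent of the rest.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:prox}, $\Phi$ is admissible. Subtracting $\Phi'(1)(x-1)$ changes neither $\sfD_\Phi$ nor $\FI_\Phi$, so we assume $\Phi\ge0$. Admissibility makes $\Phi''$ continuous on $(0,\infty)$. It also makes
\begin{equation}\label{eq:convex}
(u,v)\longmapsto\Phi''(u)\|v\|^2=\sup_{w\in\R^d}\left\{2\langle w,v\rangle-\frac{\|w\|^2}{\Phi''(u)}\right\}
\end{equation}
convex on $(0,\infty)\times\R^d$, as a supremum of convex functions. We write $\N_t$ for the density of $\N(0,tI)$. We call a function \emph{tame} if it is measurable and takes its values in a compact subset of $(0,\infty)$.

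\subsection{Strong data processing inequalities}\label{subsec:SDPI}

For a Markov kernel $\bQ$ and a distribution $\nu$, the \emph{contraction coefficient} $\varepsilon_\Phi(\bQ,\nu)$ is the least $\varepsilon\ge0$ such that $\sfD_\Phi(\mu\bQ\dvert\nu\bQ)\le\varepsilon\,\sfD_\Phi(\mu\dvert\nu)$ whenever $\sfD_\Phi(\mu\dvert\nu)<\infty$.

Let $X\sim\nu$ and $Y\mid X\sim\bQ(X,\cdot)$. Let $\mu$ have density $g$ relative to $\nu$, and put $G=g(X)$. Since $\mu\bQ(A)=\E[G\mathbf 1_A(Y)]$, the density of $\mu\bQ$ relative to $\nu\bQ$, evaluated at $Y$, is $\E[G\mid Y]$. Hence
\begin{equation}\label{eq:bayes}
\sfD_\Phi(\mu\dvert\nu)=\E\,\Phi(G),\qquad\sfD_\Phi(\mu\bQ\dvert\nu\bQ)=\E\,\Phi\big(\E[G\mid Y]\big).
\end{equation}

\emph{To bound $\varepsilon_\Phi(\bQ,\nu)$, it suffices to consider tame densities.} Indeed, put
\[
G_n=\tfrac1n+\big(1-\tfrac1n\big)\,\E[G\mid\min(G,n)].
\]
The conditional expectation replaces $G$ by its average on $\{G\ge n\}$. So $G_n$ is a tame function of $X$ with mean one, and $G_n\to G$ in $L^1$. Jensen's inequality gives $\E\,\Phi(G_n)\le\E\,\Phi(G)$. Along a subsequence $\E[G_n\mid Y]\to\E[G\mid Y]$ almost surely, and Fatou's lemma carries the bound from $G_n$ to $G$.

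\subsection{A monotonicity lemma}\label{subsec:mono}

One setting covers both samplers. Let $\nu$ be any distribution satisfying~\eqref{eq:PSI} with constant $\alpha$, and let $F\colon\R^d\to\R^d$ be $\gamma$-Lipschitz with $\gamma>0$. Take $X\sim\nu$ and an independent standard Brownian motion $W$, and set
\begin{equation}\label{eq:setting}
U_t=F(X)+W_t,\qquad\cF_t=\sigma(X,\,W_r:r\le t),\qquad\beta=\alpha/\gamma^2.
\end{equation}

\begin{lemma}\label{lem:mono}
Let $t>0$, let $h$ be tame with $\E\,h(U_t)=1$, and put $\psi(s)=\E\,\Phi\big(\E[h(U_t)\mid\cF_s]\big)$. Then $\psi(s)/(1+\beta s)$ is nondecreasing on $[0,t]$.
\end{lemma}

\begin{proof}
For $s<t$, define
\[
u_s=h*\N_{t-s},\qquad M_s=u_s(U_s)=\E[h(U_t)\mid\cF_s],\qquad V_s=\nabla u_s(U_s).
\]
Gradients commute with convolution, so $(M_s,V_s)$ is a martingale on $[0,t)$. The process $M$ stays in a compact subset of $(0,\infty)$, and $V$ is bounded on compact subintervals of $[0,t)$. It\^o's formula gives $\D M_s=\langle V_s,\D W_s\rangle$ and
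\[
\psi'(s)=\tfrac12\,\E\big[\Phi''(M_s)\|V_s\|^2\big].
\]
By Jensen's inequality for the convex function~\eqref{eq:convex}, $\psi'$ is nondecreasing.

The function $u_0\circ F$ has mean one under $\nu$, and $\|\nabla(u_0\circ F)(X)\|\le\gamma\|V_0\|$. Applying~\eqref{eq:PSI} to it gives $\beta\psi(0)\le\psi'(0)$.\footnote{This is our only use of~\eqref{eq:PSI}. The test function is tame and Lipschitz, so by mollification it would be enough to assume~\eqref{eq:PSI} for smooth $g$.} Therefore, for $s<t$,
\[
\beta\psi(s)\le\beta\psi(0)+\beta s\,\psi'(s)\le(1+\beta s)\,\psi'(s).
\]
This says that $\psi(s)/(1+\beta s)$ has nonnegative derivative on $[0,t)$. The monotonicity extends to $s=t$ because $\psi(s)\le\psi(t)$ by Jensen's inequality.
\end{proof}

\section{Convergence Along ULA}\label{sec:ULA}

A step of ULA is a kernel of the form $\bQ_t(x,\cdot)=\N(F(x),tI)$. In the setting~\eqref{eq:setting}, this is the kernel that takes $X$ to $U_t$.

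\subsection{Proof outline}

Lemma~\ref{lem:mono} quantifies the loss from stopping the Brownian motion early, whereas we need the loss from adding more noise. The two are linked by stopping at time $qt$, with $q<1$, and extrapolating linearly to time $t$. The extrapolated point is $U_t$ plus independent noise. So raising the noise variance from $t$ to $t/q$ loses at least as much as stopping at time $qt$, and the resulting bounds telescope.

\subsection{Proof of Theorem~\ref{thm:ULA}}\label{subsec:pfULA}

\begin{lemma}\label{lem:forward}
In the setting~\eqref{eq:setting}, $\varepsilon_\Phi(\bQ_t,\nu)\le1/(1+\beta t)$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $G=g(X)$ with $g$ tame and $\E\,G=1$, and put $D(t)=\E\,\Phi(\E[G\mid U_t])$. By Section~\ref{subsec:SDPI}, we must show that $(1+\beta t)D(t)\le\E\,\Phi(G)$.

Fix $q\in(0,1)$. Given $t>0$, write $\E[G\mid U_t]=h(U_t)$ with $h$ tame, and let
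\[
U'=F(X)+W_{qt}/q.
\]
Then $U'$ is $\cF_{qt}$-measurable, and $(X,U')$ has the same law as $(X,U_{t/q})$. The difference $U'-U_t=W_{qt}/q-W_t$ is jointly Gaussian with $W_t$ and uncorrelated with it, hence independent of $(X,W_t)$. Thus $\E[G\mid U_t,U']=h(U_t)$, and so $\E[G\mid U']=\E[h(U_t)\mid U']$. Jensen's inequality and then Lemma~\ref{lem:mono} give
\begin{equation}\label{eq:compare}
D(t/q)=\E\,\Phi\big(\E[h(U_t)\mid U']\big)\le\E\,\Phi\big(\E[h(U_t)\mid\cF_{qt}]\big)\le\frac{1+\beta qt}{1+\beta t}\,D(t).
\end{equation}
This holds for every $t>0$. Applying it at $qt,q^2t,\dots,q^nt$, we get
\[
(1+\beta qt)\,D(t)\le(1+\beta q^2t)\,D(qt)\le\dots\le(1+\beta q^{n+1}t)\,D(q^nt).
\]
By Jensen's inequality $D(q^nt)\le\E\,\Phi(G)$. Let $n\to\infty$ and then $q\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ULA}]
The ULA kernel is $\bQ_{2\eta}$ for the map $F(x)=x-\eta\nabla f(x)$, which is $(1+\eta L)$-Lipschitz. Lemma~\ref{lem:forward}, applied to $\nu^\eta$, gives
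\[
\varepsilon_\Phi(\bQ_{2\eta},\nu^\eta)\le\left(1+\frac{2\alpha\eta}{(1+\eta L)^2}\right)^{-1}.
\]
Since $\nu^\eta\bQ_{2\eta}=\nu^\eta$, this bound applies at each of the $k$ steps.
\end{proof}

\section{Convergence Along Proximal Sampler}\label{sec:prox}

In~\eqref{eq:setting}, take $\nu=\nu^X$ and $F(x)=x$, so that $\beta=\alpha$ and $(X,U_\eta)\sim\nu^{XY}$. Let $\bP^+$ and $\bP^-$ be the kernels of the forward and backward steps in~\eqref{eq:prox}.

\subsection{Forward step}

Since $\bP^+=\bQ_\eta$, Lemma~\ref{lem:forward} gives
\begin{equation}\label{eq:fwd}
\varepsilon_\Phi(\bP^+,\nu^X)\le\frac1{1+\alpha\eta}.
\end{equation}

\subsection{Backward step}

The kernel $\bP^-$ is the conditional law of $X$ given $U_\eta$. Let $\mu$ have a tame density $h$ relative to $\nu^Y$. By~\eqref{eq:bayes} and Lemma~\ref{lem:mono} with $t=\eta$,
\[
\sfD_\Phi(\mu\bP^-\dvert\nu^X)=\E\,\Phi\big(\E[h(U_\eta)\mid X]\big)=\psi(0)\le\frac{\psi(\eta)}{1+\alpha\eta}=\frac{\sfD_\Phi(\mu\dvert\nu^Y)}{1+\alpha\eta}.
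\]
Tame densities suffice, so
\begin{equation}\label{eq:bwd}
\varepsilon_\Phi(\bP^-,\nu^Y)\le\frac1{1+\alpha\eta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:prox}}\label{subsec:pfprox}

\begin{proof}
We have $\nu^X\bP^+=\nu^Y$ and $\nu^Y\bP^-=\nu^X$. By~\eqref{eq:fwd} and~\eqref{eq:bwd}, each iteration $\rho_{k+1}^X=\rho_k^X\bP^+\bP^-$ divides the divergence from $\nu^X$ by at least $(1+\alpha\eta)^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Both rates come from one elementary fact: a convex function with $\psi'(0)\ge\beta\psi(0)$ has $\psi(s)/(1+\beta s)$ nondecreasing. Admissibility supplies the convexity, and the $\Phi$-Sobolev inequality supplies the initial slope. The Brownian bridge comparison in~\eqref{eq:compare} needs only that $\Phi$ is convex.

It remains open whether the ULA bound holds for non-admissible $\Phi$. Lemma~\ref{lem:forward} fails in that generality, so a proof would have to use more of the structure of ULA, such as the stationarity of $\nu^\eta$ together with the slack in the Lipschitz constant $1+\eta L$.

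\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Write $\nu=\N(0,1)$. We use Gross's log-Sobolev inequality~\cite{Gro75}: every positive, $\nu$-integrable, weakly differentiable function $w$ satisfies
\begin{equation}\label{eq:gross}
\E_\nu\left[w\log\frac{w}{\E_\nu w}\right]\le\frac12\,\E_\nu\left[\frac{(w')^2}{w}\right].
\end{equation}

\subsection{The $\Phi$-Sobolev inequality}

For $x\ge0$, put
\[
\ell(x)=\log(x+e)\ge1,\qquad\kappa(x)=1-\frac1{2\ell(x)}\in[\tfrac12,1],\qquad T(x)=\frac{x+e}{\sqrt{\ell(x)}}.
\]
Differentiation gives
\begin{equation}\label{eq:derivs}
\Phi''=\kappa\,(\sqrt\ell)'>0,\qquad T'=\frac{\kappa}{\sqrt\ell},\qquad(\log T)'=\kappa\,\ell',\qquad\frac{(T')^2}{T}=2\kappa\,\Phi''\le2\Phi''.
\end{equation}
In particular $\Phi$ is strictly convex, and for all $a,b\ge0$,
\[
|\Phi'(a)-\Phi'(b)|\le\big|\sqrt{\ell(a)}-\sqrt{\ell(b)}\big|\le\frac{|\ell(a)-\ell(b)|}{\sqrt{\ell(a)}}\le4\,T'(a)\left|\log\frac{T(a)}{T(b)}\right|.
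\]
Each expression inside an absolute value has the sign of $a-b$. Integrating in $a$, starting from $b$, therefore yields
\begin{equation}\label{eq:bregman}
\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\le4\left(T(a)\log\frac{T(a)}{T(b)}-T(a)+T(b)\right).
\end{equation}
Let $g$ be a weakly differentiable probability density relative to $\nu$. Since $e\le T(g)\le g+e$ and $T$ maps $[0,\infty)$ onto $[e,\infty)$, we can choose $b$ with $T(b)=\E_\nu T(g)$. By convexity, $\Phi(b)+\Phi'(b)(1-b)\le\Phi(1)=0$. Set $a=g$ in~\eqref{eq:bregman} and take expectations. Using~\eqref{eq:gross} with $w=T(g)$, and then~\eqref{eq:derivs}, we obtain
\[
\E_\nu\Phi(g)\le4\,\E_\nu\left[T(g)\log\frac{T(g)}{\E_\nu T(g)}\right]\le2\,\E_\nu\left[\frac{T'(g)^2}{T(g)}(g')^2\right]\le4\,\E_\nu\big[\Phi''(g)(g')^2\big].
\]
Hence $\alpha\ge1/8$.

\subsection{Proximal Sampler evolution}

Let $\Delta(m)=\sfD_\Phi(\N(m,1)\dvert\nu)$ and $g_m(x)=\exp(mx-m^2/2)$. Then
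\[
\Delta(m)=\E_\nu\Big[g_m\sqrt{\ell(g_m)}\Big]+e\,\E_\nu\sqrt{\ell(g_m)}-(1+e)\sqrt{\ell(1)}.
\]
The second term lies in $[0,e\sqrt{\ell(1)}]$ by Jensen's inequality. The first equals $\E\sqrt{\log(e+e^{m^2/2+mZ})}$ with $Z\sim\N(0,1)$. After division by $m\ge1$, its integrand is at most $\sqrt{3+|Z|}$ and tends to $1/\sqrt2$. By dominated convergence,
\begin{equation}\label{eq:linear}
\lim_{m\to\infty}\frac{\Delta(m)}{m}=\frac1{\sqrt2}.
\end{equation}

For this target, $\nu^{X\mid Y=y}=\N\big(\frac{y}{1+\eta},\frac{\eta}{1+\eta}\big)$. Starting from $\N(m,1)$, the forward step gives $\N(m,1+\eta)$, and the backward step gives $\rho_1^X=\N\big(\frac m{1+\eta},1\big)$. If $\eta>48$, then $(1+\alpha\eta)^2\ge(1+\eta/8)^2>1+\eta$. So~\eqref{eq:linear} implies
\[
\lim_{m\to\infty}\frac{\sfD_\Phi(\rho_1^X\dvert\nu^X)}{\sfD_\Phi(\rho_0^X\dvert\nu^X)}=\frac1{1+\eta}>\frac1{(1+\alpha\eta)^2},
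\]
which proves the proposition.\qed

\medskip
By rescaling, the forward step alone takes the divergence from $\Delta(m)$ to $\Delta(m/\sqrt{1+\eta})$. The ratio tends to $(1+\eta)^{-1/2}>(1+\alpha\eta)^{-1}$, so the conclusion of Lemma~\ref{lem:forward} also fails for this $\Phi$.

\end{document}
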